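# Polynomial-Time Learning of Non-Degenerate Adder Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adder networks (AdderNets) replace the inner product of a filter and a feature by their $\ell_1$ distance. They are universal approximators, but their non-smoothness is regarded as an obstacle to training. We show that the same non-smoothness makes them efficiently learnable from random examples with noisy labels.

First, two-layer AdderNets with bounded weights are learnable on Gaussian inputs in polynomial time, provided each filter has one entry separated from the corresponding entries of the other filters. The exponent does not depend on the width. The algorithm uses only correlational queries, which need superpolynomial resources for ordinary two-layer networks and, as we prove, exponential resources for AdderNets without separation.

Second, the filters of a deep AdderNet can be recovered exactly, up to order and scaling, in polynomial time with an exponent independent of the depth. This result assumes smoothed inputs, fixed-point weights, explicit non-degeneracy conditions, and a slightly perturbed linear readout of all hidden neurons. We verify the conditions for a family of arbitrary depth in which every layer also receives new Gaussian inputs.

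**Index Terms.** Efficient network, adder network, learning theory, parameter recovery.

## 1 Introduction

Multiplications account for much of the arithmetic cost of neural networks, which limits their use on small devices. AdderNets [1] remove most of them by comparing a filter with a feature through the $\ell_1$ distance. Chen et al. [2] proved that two-layer and width-bounded AdderNets are universal approximators.

An approximation theorem does not say whether good weights can be found. The derivative of the $\ell_1$ distance is a sign, and Chen et al. found it unsuitable for training. They used a surrogate gradient, a gradual passage from $\ell_2$ to $\ell_1$, and adaptive learning rates, without a learning guarantee. One might expect no such guarantee to exist, since ordinary networks are already hard to learn on Gaussian inputs [6], [9].

This paper shows that AdderNets have an advantage here. The kink of an ordinary ReLU neuron lies on a hyperplane determined by all its weights together. An adder neuron has a separate kink $\{x_j=W_{ij}\}$ for each weight, which can be found by a search in one dimension. Whether two kinks belong to the same neuron can be decided in two dimensions. Random examples suffice for both tasks. We obtain two main results.

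- **Two-layer networks (Theorem 1).** On Gaussian inputs, every two-layer AdderNet with bounded and separated filters is learnable in polynomial time. No rank condition, sign condition or randomness of the parameters is required.
- **Deep networks (Theorem 6).** At any depth, all filters can be recovered in polynomial time under an unknown smoothed input distribution. We assume the regularity conditions of Definition 4 and a perturbed readout of all hidden neurons.

The algorithms are not gradient descent, and their polynomials have large degree.

Section 2 reviews earlier work. Section 3 treats two-layer networks, and Section 4 treats deep networks. Section 5 gives regular networks of every depth. Section 6 concludes.

## 2 Related Works

Training methods for AdderNets include the schemes of [1], [2] and distillation from a convolutional teacher [3]. Surrogate gradients have been analyzed for wide sign and quantized networks [4], [5]. We know of no earlier polynomial-time learning theorem for AdderNets.

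For ordinary two-layer ReLU networks with $k$ neurons on Gaussian inputs, Diakonikolas and Kane [7] obtained time $(dk/\varepsilon)^{O(k)}$. Diakonikolas et al. [6] showed that correlational algorithms need $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(k)}$, even for weight vectors at pairwise angles at least $\pi/k$. Tensor methods [8], [15] assume linear independence of the weight vectors or their tensor powers, and their exponent grows with the power.

For deep ReLU networks, the algorithm of Chen, Klivans and Meka [10] is exponential in the number of neurons. Daniely, Srebro and Vardi [9] proved cryptographic hardness at depth three, even with perturbed parameters. Their model differs from that of Theorem 6. Efficient algorithms exist for sparse random generative networks [11] and for certain quadratic networks whose layers all contribute to the output [12].

The closest ideas come from model extraction. Rolnick and Kording [13] and Carlini et al. [14] recover ReLU networks layer by layer from their kinks, using chosen inputs. We use only random examples. Moving derivatives onto the input density is the score-function idea used in [15], and reading a kink from a conditional mean is familiar from regression kink designs [16]. Our contribution is to show that such measurements, in one and two dimensions, determine entire adder layers.

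## 3 Two-Layer Adder Networks

### 3.1 Learning Model

The learner receives independent examples $(x,y)$ with $\mathbb E[y\mid x]=f(x)$. It must output $\hat f$ with $\mathbb E(\hat f-f)^2\le\varepsilon$. Arithmetic has unit cost. A *correlational query* with tolerance $\delta$ returns $\mathbb E[y\psi(x)]$ to within $\delta$, where $\mathbb E\psi^2\le1$. Our algorithms use the labels only through such averages.

**Definition 1.** A two-layer AdderNet with bounds $B,R\ge1$ is a function
$$f(x)=c_0+\sum_{i=1}^k c_i\,\mathrm{ReLU}(z_i),\qquad z_i=\chi_i\big(\|x-W_i\|_1-r_i\big),\tag{1}$$
where $\chi_i=\pm1$, $\sum_{i\ge0}|c_i|\le B$, $|r_i|\le B$ and $\|W_i\|_\infty\le R$.

This includes the form used for universal approximation in [2].

**Definition 2.** The filters are *$\Delta$-separated* if every $i$ has a *distinguishing coordinate* $j$ such that $|W_{ij}-W_{i'j}|\ge\Delta$ for all $i'\ne i$.

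Both algorithms end with least squares. Suppose that $f$ has squared distance at most $\varepsilon/2$ from some $\sum_a\beta_a\phi_a$ with $\|\beta\|_1\le G$, where the features $\phi_a$ are known. If all empirical means of $\phi_a\phi_b$ and $y\phi_a$ are within $\delta$ of their expectations, the empirical risk is accurate to $(G^2+2G)\delta$ on this ball, up to a constant independent of $\beta$. Minimizing this convex quadratic gives error $\varepsilon$. Chebyshev's inequality makes the cost polynomial whenever $G$, the number of features, their fourth moments, that of $f$, and the conditional label variance are polynomially bounded.

### 3.2 Learning Separated Filters

**Theorem 1 (Learning Two-Layer AdderNets).** *Let $d\ge4$, $x\sim N(0,I_d)$, $\mathrm{Var}(y\mid x)\le B$ and $0<\Delta,\varepsilon\le1$. Every $\Delta$-separated network (1) can be learned, with probability at least $0.9$, in time and sample size*
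$$\mathrm{poly}\big(d,\ B,\ 1/\Delta,\ 1/\varepsilon,\ e^{R^2}\big).$$

The width does not appear because separation implies $k\le d(2R/\Delta+1)$. To prove the theorem, we locate the filters in the bivariate regression functions
$$M_{jl}(t,t')=\mathbb E[y\mid x_j=t,\ x_l=t'],\qquad j\ne l .$$
Put $(\omega_{-1},\omega_0,\omega_1)=(1,-2,1)$ and define the mixed difference
$$T_{jl}(t,t')=\frac1{4\tau^2}\sum_{a,b=-1}^{1}\omega_a\omega_b\,M_{jl}(t+a\tau,\ t'+b\tau).$$
Let $p_i^{jl}$ be the density of $S_i^{jl}=\sum_{q\ne j,l}|x_q-W_{iq}|$, and let $\Lambda(s)=\max(1-|s|,0)$.

**Lemma 2.** *For all $t,t'$ and all $\tau>0$,*
$$\Big|T_{jl}(t,t')-\sum_i c_i\,p_i^{jl}(r_i)\,\Lambda\Big(\frac{t-W_{ij}}\tau\Big)\Lambda\Big(\frac{t'-W_{il}}\tau\Big)\Big|\le15B\tau .$$

*Proof.* The density of $|x_q-W_{iq}|$ is at most $1$ and has total variation at most $2$. Since $S_i^{jl}$ has at least two summands, its density is $2$-Lipschitz.

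Neuron $i$ contributes $c_i\phi(|t-W_{ij}|+|t'-W_{il}|)$ to $M_{jl}$, where
$$\phi(s)=\mathbb E\,\mathrm{ReLU}\big(\chi_i(s+S_i^{jl}-r_i)\big),\qquad \phi''(s)=p_i^{jl}(r_i-s).$$
At the nine points of the difference, the argument of $\phi$ is $s_0+\alpha_a+\beta_b$. Here $s_0$ is its central value, $\alpha_a=|t+a\tau-W_{ij}|-|t-W_{ij}|$, and $\beta_b$ is defined likewise.

Expand $\phi$ to second order at $s_0$. Each remainder is at most $8\tau^3/3$, so the remainders contribute less than $43\tau^3$ to the weighted sum. Every term of the expansion that is independent of $a$ or of $b$ cancels. What remains is
$$\phi''(s_0)\sum_a\omega_a\alpha_a\sum_b\omega_b\beta_b=4\tau^2\phi''(s_0)\,\Lambda\Big(\frac{t-W_{ij}}\tau\Big)\Lambda\Big(\frac{t'-W_{il}}\tau\Big).$$
This vanishes unless $s_0\le2\tau$. Replacing $\phi''(s_0)$ by $\phi''(0)$ therefore costs at most $16\tau^3$. Divide by $4\tau^2$ and sum over $i$. ∎

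The lemma may miss a neuron for which $p_i^{jl}(r_i)$ is small. We handle such neurons with a standard consequence of Gaussian isoperimetry.

**Theorem 3 ([17]).** *If $S:\mathbb R^d\to\mathbb R$ is $\kappa$-Lipschitz in the Euclidean norm, $x\sim N(0,I_d)$, and $S(x)$ has a continuous density $p$, then*
$$p(r)\ge\frac1{2\kappa}\min\{\Pr(S\le r),\ \Pr(S\ge r)\}.$$

**Lemma 4.** *For $0<\vartheta<1$ there is $\eta_0=1/\mathrm{poly}(d,1/\vartheta,e^{R^2})$ with the following property. If $p_i^{jl}(r_i)\le\eta_0$ for some $j\ne l$, then $\min\{\Pr(z_i>0),\Pr(z_i<0)\}\le\vartheta$.*

*Proof.* Write $S=S_i^{jl}$ and $\eta_1=2\sqrt d\,\eta_0$. By Theorem 3, either $\Pr(S\le r_i)\le\eta_1$ or $\Pr(S\ge r_i)\le\eta_1$. In the first case, $\Pr(\|x-W_i\|_1\le r_i)\le\eta_1$.

In the second case, choose $H$ with $e^{-H^2/2}=\vartheta/8$ and put $u=2(R+H)$. The two omitted summands total at most $u$, except with probability $\vartheta/2$. Fix $q\ne j,l$. If $S(x)\ge r_i-u$, then $S(x\pm ue_q)\ge r_i$ for one of the signs. For every set $A$, the Gaussian likelihood ratio and Cauchy–Schwarz give $\Pr(x\pm ue_q\in A)\le e^{u^2/2}\Pr(x\in A)^{1/2}$. Hence
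$$\Pr(\|x-W_i\|_1\ge r_i)\le\vartheta/2+2e^{4R^2}(8/\vartheta)^8\sqrt{\eta_1}.$$
An inverse polynomial $\eta_0$ makes both bounds at most $\vartheta$. ∎

*Proof (of Theorem 1).* The $L^4$ norm of every $z_i$ is at most $Z=d(R+2)+B$. Choose inverse polynomials $\vartheta$, then $\eta\le\eta_0$, then $\tau\le\min\{\Delta/2,\ \eta^2/(200B)\}$, such that
$$BZ\vartheta^{1/4},\quad kZ\eta,\quad B(d+1)\tau\ \le\ \sqrt\varepsilon/8 .$$
Let $\mathcal G=\tau\mathbb Z\cap[-R-1,R+1]$.

The function $M_{jl}$ is $B$-Lipschitz in each argument. A square of side $\tau^3/8$ centered in $[-R-2,R+2]^2$ has inverse polynomial probability. Averaging labels over such squares estimates all required values of $M_{jl}$ to within $B\tau^3/4$. This gives estimates $\hat T_{jl}$ on $\mathcal G^2$ that satisfy Lemma 2 with error $16B\tau$.

For each coordinate $j$ and each $t\in\mathcal G$, form a candidate filter
$$\hat W_j=t,\qquad \hat W_l\in\arg\max_{t'\in\mathcal G}|\hat T_{jl}(t,t')|\quad(l\ne j).$$
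Call neuron $i$ *strong* if $|c_i|\ge\eta$ and all $p_i^{jl}(r_i)\ge\eta$. For a strong neuron, let $j$ be its distinguishing coordinate and $t$ the grid point nearest to $W_{ij}$. No other neuron contributes to the sum in Lemma 2. At the grid point $t'$ nearest to $W_{il}$,
$$|\hat T_{jl}(t,t')|\ge\eta^2/4-16B\tau>16B\tau .$$
When $|t'-W_{il}|\ge\tau$, the same quantity is at most $16B\tau$. So this candidate satisfies $\|\hat W-W_i\|_\infty\le\tau$.

Use the following features: the constant $1$, all $|x_j-t|$ with $t\in\mathcal G$, and all $\mathrm{ReLU}(\pm(\|x-\hat W\|_1-r))$ with $\hat W$ a candidate and $r\in\tau\mathbb Z\cap[-B-1,B+1]$.

Every strong neuron is within $(d+1)\tau$ of a feature. Dropping the neurons with $|c_i|<\eta$ costs at most $kZ\eta$ in $L^2$. By Lemma 4, each remaining neuron is within $Z\vartheta^{1/4}$ in $L^2$ of either $0$ or $z_i$. In turn, $z_i$ is within $d\tau$ of a combination of $1$ and the features $|x_j-t|$.

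Thus $f$ is within $3\sqrt\varepsilon/8$ of a combination with coefficient norm at most $B(d+B)$. Least squares completes the proof. ∎

Separation is a mild requirement. Add independent noise, uniform on an interval of length $\sigma$, to the first entry of each filter. The network is then $\sigma/(100k^2)$-separated with probability at least $0.99$. So after an inverse polynomial perturbation, every two-layer AdderNet of polynomial width with $B=\mathrm{poly}(d)$ and $R=O(\sqrt{\log d})$ is learnable in polynomial time.

The requirement cannot be dropped for correlational algorithms. The next proof adapts the periodic construction of [18] and the counting argument of [19].

**Theorem 5.** *For large $d$, consider all networks (1) with $R=1$ and $k,B=O(d)$, on Gaussian inputs. A deterministic algorithm that learns them to error $1/10$ from correlational queries of tolerance $\delta$ needs $\delta^22^{\Omega(d)}$ queries.*

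*Proof.* Let $\phi(s)=\sum_{n\text{ odd}}4(\pi n)^{-2}e^{\mathrm i\pi ns}$ be the triangle wave. Its coefficients sum to $1$ and their squares sum to $1/3$. For $W\in\{\pm1\}^d$, the function $f_W=\phi(\min\{\|x-W\|_1,4d\})$ has the form (1). The truncation acts with probability $e^{-\Omega(d)}$.

Ignoring the truncation, expand $\mathbb E f_Wf_{W'}$ in frequencies $n,n'$. Each term is a product of the factors
$$\mathbb E\exp\big(\mathrm i\pi(n|x_j-W_j|-n'|x_j-W'_j|)\big).$$
Suppose $W_j\ne W'_j$ or $n\ne n'$. On one of the intervals $(-1,1)$ and $(1,3)$, the phase has slope a nonzero integer multiple of $\pi$, so the exponential has Lebesgue integral zero there. The Gaussian density is bounded below on both intervals. The factor therefore has modulus at most $1-c$, for an absolute $c>0$.

Choose $2^{c'd}$ vectors $W$ at pairwise Hamming distance at least $d/4$, with $c'>0$ small. Then $\|f_W\|_2^2\ge0.3$, and the Gram matrix has norm at most $2$. Hence $\sum_W\langle\psi,f_W\rangle^2\le2$ for every query $\psi$.

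Answering $0$ excludes at most $2/\delta^2$ targets per query. If $\|\hat f-f_W\|_2^2\le0.1$, then $\langle\hat f/\|\hat f\|_2,f_W\rangle^2\ge0.2$. So the final hypothesis is accurate for at most ten targets, which gives the bound. ∎

## 4 Deep Adder Networks

In a deep network, later layers create interactions between different neurons, so Lemma 2 no longer separates them. We use another fact: all weights of one neuron affect the output through the same backpropagated derivative.

### 4.1 Regular Networks

**Definition 3.** Partition the input coordinates into sets $I_1,\dots,I_L$, some possibly empty. Let $V_1,\dots,V_L$ be the hidden layers, with $V_0=\emptyset$. The *sources* of layer $\ell$ are $U_\ell=V_{\ell-1}\cup I_\ell$. For an input $j$, put $z_j=h_j=x_j$. For $v\in V_\ell$, put
$$z_v=a_v\sum_{u\in U_\ell}|h_u-W_{vu}|+b_v,\qquad h_v=\mathrm{ReLU}(z_v).$$
The output is $f=\sum_vc_vh_v$, summed over all hidden neurons. Let $N$ be the number of nodes, including inputs.

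Taking $I_1=\{1,\dots,d\}$ gives the layers of [2]. A negative weight on a hidden source can be replaced by zero after changing the bias, so we take all such weights to be nonnegative.

A *kink* is a pair consisting of a node and a level. The pair $(u,W_{vu})$ is an *edge kink of $v$* if $u$ is an input or $W_{vu}>0$. For hidden $u$, the pair $(u,0)$ is its *ReLU kink*. For a kink $e=(u,w)$, let $E_e(r)$ be the event that
$$|z_u-w|\le r\quad\text{and}\quad\max_j|\partial_j^+z_u|\ge1/K,$$
where $\partial_j^+$ is the right derivative in $x_j$.

**Definition 4.** Let $K\ge N$ be an integer, and let $C_0$ be the absolute constant fixed in Section 4.2. A network and an input distribution are *$K$-regular* if the following hold for all $r\in[K^{-C_0},K^{-1}]$.

- **(R1) Precision and stability.** All $a_v\ne0$, $b_v$ and $W_{vu}$ are multiples of $1/K$ in $[-K,K]$. Edge kinks with the same source have different levels. At $x=0$, every $|z_v|\le K$. At every $x$, adding $t$ to one $z_u$ and recomputing later nodes changes each $z_v$ by at most $K|t|$.
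- **(R2) Smoothed inputs.** We have $x=x^0+\sigma g$, where $x^0$ has any distribution on $[-K,K]^d$, $g$ is an independent standard Gaussian, and $1/K\le\sigma\le K$.
- **(R3) No redundant nodes.** For $p\le3$ distinct nodes $u_i$ and any levels $w_i$,
$$\Pr(|z_{u_i}-w_i|\le r\text{ for all }i)\le Kr^p.$$
- **(R4) Kinks are visited.** Two edge kinks $e,e'$ of $v$ *meet* if, throughout this range of $r$,
$$\Pr\big(E_e(r)\cap E_{e'}(r)\cap\{z_v>0\}\big)\ge r^2/K.$$
Every neuron has at least two edge kinks, and its meeting graph is connected. In every layer, the edges carrying kinks form a connected graph on $U_\ell\cup V_\ell$. Every ReLU kink $e$ below the last layer has $\Pr(E_e(r))\ge r/K$.

**Theorem 6 (Learning Deep AdderNets).** *Let the network and input distribution be $K$-regular, with $K$ larger than an absolute constant, and let $\mathrm{Var}(y\mid x)\le K$. Suppose $c_v=\bar c_v+\xi_v$, where $|\bar c_v|\le K$ is arbitrary and the $\xi_v$ are independent and uniform on $[-1/K,1/K]$.*

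*Given $K$, $\varepsilon$ and $I_1,\dots,I_L$, an algorithm runs in time and sample size $\mathrm{poly}(K,1/\varepsilon)$, with degree independent of $L$. With probability at least $1-2/K$ over $\xi$ and the sample, it learns $f$ to error $\varepsilon$ and recovers all filters exactly, up to the order of neurons and one positive factor per layer.*

### 4.2 Measuring Kinks from Random Examples

The algorithm proceeds upward through the layers. At the start of stage $\ell$, it knows for each $u\in U_\ell$ a function $s_u$ such that
$$z_u=\alpha_us_u+b_u,\qquad \alpha_u\in K^{-2}\mathbb Z,\qquad 0<|\alpha_u|\le K^2.\tag{2}$$
For inputs, $s_u=x_u$, $\alpha_u=1$ and $b_u=0$. For hidden nodes, $\alpha_u$ and $b_u$ are unknown. Specifically, the algorithm will construct
$$s_v=\lambda_\ell\sum_{u\in U_\ell}|h_u-W_{vu}|\qquad(v\in V_\ell),\tag{3}$$
where $\lambda_\ell=1$ if $I_\ell\neq\emptyset$, and otherwise $1/\lambda_\ell$ is the largest weight of the layer. Then $\alpha_v=a_v/\lambda_\ell$ satisfies (2). These functions do not depend on $c$.

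Let $\mathcal Q$ be the set of fractions whose numerator and denominator have absolute value at most $K^4$. It has at most $3K^8$ elements, spaced at least $K^{-8}$ apart. It contains every ratio $|\alpha_u/\alpha_{u'}|$. It also contains the value $(w-b_u)/\alpha_u$ of $s_u$ at every kink $(u,w)$. A *probe* is a pair $(u,t)\in U_\ell\times\mathcal Q$, and we identify each kink with the corresponding probe.

Let $D_v(x)$ be the left derivative of $f$ with respect to a shift of $z_v$. By (R1), $|D_v|\le2K^3$, and $f$ is $2K^3$-Lipschitz in each coordinate. The function $D_v$ is linear in $c$ and vanishes when $z_v\le0$. Its coefficient of $c_v$ is $\mathbf 1[z_v>0]$, and its other coefficients belong to later layers. Define
$$J_{u,t}=\begin{cases}|\alpha_u|\,a_vD_v&\text{at an edge kink of }v,\\[2pt] \tfrac12|\alpha_u|\big(c_u+\sum_{v\in V_\ell}\pm a_vD_v\big)&\text{at the ReLU kink of }u,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{4}$$
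The sign in the second line is $+$ if $W_{vu}=0$ and $-$ otherwise. Thus $J_{u,t}$ is the local coefficient of $|s_u-t|$ in $f$.

Put $\theta=K^{-C_1}$, $\tau=\theta^2$, $\rho=\theta^3$ and $C_0=3C_1$, where $C_1$ is a large constant. Let $P$ consist of $p\in\{1,2\}$ probes at distinct nodes. Its *window* $\Omega_P$ is the set of $x$ such that
$$|s_u(x)-t|\le\tau\quad\text{and}\quad\max_j|\partial_j^+s_u(x)|\ge K^{-3}\qquad\text{for all }(u,t)\in P.$$
For $(u,t)\in P$, put
$$A_{P,u}=\tau^{-p}\,\mathbb E\big[J_{u,t}\mathbf 1_{\Omega_P}\big].$$

**Lemma 7.** *For a suitable absolute $C_1$, all $A_{P,u}$ of a stage can be estimated to within $K^{-60}$ in time $\mathrm{poly}(K)$, with failure probability at most $K^{-2}$.*

*Proof.* We write $O^*(\cdot)$ to hide a power of $K$ whose exponent does not depend on $C_1$. By (R3), $\Pr(\Omega_P)=O^*(\tau^p)$.

*Step 1: a local difference.* For $x\in\Omega_P$, let $j$ be the first coordinate for which $\beta=\partial_j^+s_u(x)$ satisfies $|\beta|\ge K^{-3}$. Let $\nu=\lfloor(t-s_u(x))/(\beta\rho)\rfloor$. For a function $F$, write $F_i=F(x+i\rho e_j)$ and define
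$$\mathcal DF(x)=\frac{F_{\nu+2}-F_{\nu+1}-F_\nu+F_{\nu-1}}{2\rho|\beta|}.$$
The four points lie on the segment $x+re_j$, $|r|\le2K^3\tau$. The operator annihilates functions that are affine on the interval spanned by these points. If $s_u$ is affine on the segment, then $\mathcal D|s_u-t|=1$. Both $\mathcal Df$ and $J_{u,t}$ are always $O^*(1)$.

*Step 2: the difference usually equals $J_{u,t}$.* Call $x\in\Omega_P$ *crowded* if some kink $(u'',w)$ at an unprobed node has $|z_{u''}(x)-w|\le2K^4\tau$. There are at most $N^2$ kinks. By (R3), crowded points have probability $O^*(\tau^{p+1})$.

Suppose $x$ is not crowded. By (R1), the segment reaches no kink at an unprobed node. By the spacing of $\mathcal Q$, it reaches no kink at a probed node except possibly the probe itself. The nodes of $U_\ell$ do not feed one another, so the probed functions $s_u$ are affine on the segment. All other gates keep their signs. Therefore, on the segment,
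$$f=\text{an affine function}+\sum_{(u',t')\in P}J_{u',t'}(x)\,|s_{u'}-t'|.$$
It follows that $\mathcal Df(x)=J_{u,t}(x)$, unless $p=2$ and the other probe's function $s_{u'}-t'$ vanishes in the interval spanned by the four points.

In that case, $x+\nu\rho e_j$ lies in the set $\Omega'$ where both probed functions are within $2K^3\rho$ of their levels. By (R3), $\Pr(x\in\Omega')=O^*(\rho^2)$. To handle the shift, use the Gaussian identity
$$\mathbb EF(x)=\mathbb E\big[F(x+re_j)\,\Gamma_{j,r}\big],\qquad \Gamma_{j,r}=\exp\Big(-\frac{rg_j}\sigma-\frac{r^2}{2\sigma^2}\Big).\tag{5}$$
We may restrict to $\|g\|_\infty\le K$. The complement has probability at most $2Ke^{-K^2/2}$, and by Cauchy–Schwarz its contribution to every expectation below is smaller than any fixed power of $K^{-1}$.

On this event $\Gamma_{j,r}\ge1/2$ along the segment. Each fixed shift therefore lands in $\Omega'$ with probability $O^*(\rho^2)$. There are $O^*(\tau/\rho)$ choices of $(j,\nu)$, giving total probability $O^*(\tau^2\theta)$. We conclude that
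$$\mathbb E\big[\mathbf 1_{\Omega_P}\mathcal Df\big]=\tau^p\big(A_{P,u}+O^*(\theta)\big).\tag{6}$$

*Step 3: replacing queries by examples.* Write
$$\mathbf 1_{\Omega_P}(x)\,\mathcal DF(x)=\sum_{j,i}\kappa_{j,i}(x)F(x+i\rho e_j),\qquad |i|\rho\le2K^3\tau .$$
The learner can evaluate the coefficients $\kappa_{j,i}$, and hence the test function
$$\psi(x)=\sum_{j,i}\kappa_{j,i}(x-i\rho e_j).$$
By (5),
$$\mathbb E[y\psi(x)]=\mathbb E\sum_{j,i}\kappa_{j,i}(x)\,f(x+i\rho e_j)\,\Gamma_{j,i\rho}.$$
For $\|g\|_\infty\le K$ and $|r|\le2K^3\tau$, we have $f(x)=O^*(1)$ and
$$f(x+re_j)\,\Gamma_{j,r}=f(x+re_j)-r\,f(x)\,g_j/\sigma+O^*(\tau^2).$$
The middle term is linear in $r$, so the difference annihilates it. The last term contributes $O^*(\tau^2/\rho)\Pr(\Omega_P)=O^*(\tau^p\theta)$. Together with (6), this gives
$$\tau^{-p}\,\mathbb E[y\psi(x)]=A_{P,u}+O^*(\theta).$$
Choose $C_1$ so that the error is at most $K^{-61}$. The variable $\tau^{-p}y\psi(x)$ has polynomial variance, and there are polynomially many probes. Chebyshev's inequality and a union bound finish the proof. ∎

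### 4.3 Grouping Kinks into Filters

By (4), two edge kinks of the same neuron satisfy the exact relation
$$A_{P,u}=|\alpha_u/\alpha_{u'}|\,A_{P,u'}.\tag{7}$$
Their ratio thus lies in the small set $\mathcal Q$. We show that the perturbed readout keeps other pairs away from such ratios. Put $\gamma=K^{-15}$ and $\eta=K^{-54}$.

**Algorithm 1: recovery of layer $\ell$.**

1. Compute the estimates $\hat A_{P,u}$ of Lemma 7.
2. *Mark* a single probe $P=\{(u,t)\}$ if $|\hat A_{P,u}|\ge\gamma$.
3. *Link* a pair $P=\{(u,t),(u',t')\}$ with positive ratio $q\in\mathcal Q$ if
$$|\hat A_{P,u}|\ge\gamma,\qquad|\hat A_{P,u'}|\ge\gamma,\qquad|\hat A_{P,u}-q\hat A_{P,u'}|\le\eta .$$
4. Create one neuron for each component of the link graph with at least two probes.

**Lemma 8.** *With probability at least $1-1/K$ over $\xi$, the following hold in every layer whenever the estimates are accurate to $K^{-60}$.*

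*(a) Every marked probe is a kink, and every ReLU kink of a source is marked.*

*(b) Any two edge kinks that meet are linked.*

*(c) Every link joins two edge kinks of the same neuron, with ratio $|\alpha_u/\alpha_{u'}|$.*

*Proof.* The windows do not depend on $c$, so each $A_{P,u}$ is a fixed linear form in $c$. If a linear form has a coefficient of modulus at least $\mu$, then
$$\Pr_\xi(|\text{form}|\le\delta)\le K\delta/\mu .\tag{8}$$
A probe that is not a kink has $A_{P,u}=0$, so it is neither marked nor linked.

Apply (R4) with $r=\tau/K^2$. The events $E_e(r)$ imply the corresponding window conditions. For a single ReLU kink, the coefficient of $c_u$ in $A_{P,u}$ is therefore at least $K^{-5}/2$. For a meeting pair of $v$, the coefficient of $c_v$ in either form has modulus at least $K^{-8}$.

There are $O(K^3)$ such forms. By (8), all have modulus above $2\gamma$, except with probability $O(K^{-3})$. With (7), this proves (a) and (b).

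Now take two kinks that are not edge kinks of the same neuron. There are two cases.

- One is the ReLU kink of a node $u$. The coefficient of $c_u$ in $A_{P,u}$ is $\mu=\frac12|\alpha_u|\tau^{-2}\Pr(\Omega_P)$, and $c_u$ does not occur in the other form.
- They are edge kinks of $v\ne v'$, with the kink of $v$ at $u$. The coefficient of $c_v$ in $A_{P,u}$ has modulus $\mu=|\alpha_ua_v|\tau^{-2}\Pr(\Omega_P\cap\{z_v>0\})$, and $c_v$ does not occur in the other form.

In both cases, (4) gives $|A_{P,u}|\le3K^5\mu$. If $\mu<K^{-20}/6$, then $|A_{P,u}|<\gamma/2$ and the pair is rejected.

Otherwise, in either order of the pair and for every positive $q\in\mathcal Q$, the tested difference has a coefficient of modulus at least $K^{-24}/6$. By (8), its true value has modulus at most $2\eta$ with probability at most $12K^{25}\eta$. Over all layers, there are at most $27K^{26}$ choices of an ordered pair and a ratio. So all these pairs are rejected, except with probability $O(K^{-3})$.

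Finally, suppose two kinks of one neuron were linked with a wrong ratio $q$. By (7), the true difference would have modulus at least $K^{-8}\gamma/2>2\eta$, a contradiction. This proves (c). ∎

*Proof (of Theorem 6).* Condition on the conclusions of Lemmas 7 and 8 for all $L\le K$ layers. They hold with probability at least $1-2/K$. We show that stage $\ell$ constructs the functions (3).

By Lemma 8 and (R4), the components in step 4 are exactly the sets of edge kinks of the neurons in $V_\ell$. The links give the ratios $|\alpha_u/\alpha_{u'}|$. Connectivity of the layer then gives $\lambda|\alpha_u|$ for all sources, with one unknown factor $\lambda>0$.

Let $u$ be a hidden source. All its edge kinks are linked, so its unique marked and unlinked probe $(u,t_u)$ is its ReLU kink. It has an edge kink, and every such kink lies where $z_u>0$. The side of $t_u$ on which these kinks lie gives the sign of $\alpha_u$. For an input, $\alpha_u=1$ and we set $t_u=0$.

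We now know $\lambda z_u=\lambda\alpha_u(s_u-t_u)$, and hence $\lambda h_u$. If the component of $v$ contains $(u,t)$, then
$$\lambda W_{vu}=\lambda\alpha_u(t-t_u).$$
If it contains no probe at $u$, then $W_{vu}=0$. Normalize $\lambda$ to $\lambda_\ell$, using an input source if there is one and the largest weight otherwise. This yields the filters and the functions (3), and completes the stage.

Each stage ends with exact rational parameters, so no error passes to the next layer. This is why the exponent is independent of the depth.

Finally, every $h_v$ equals $|\alpha_v|$ times one of the known features $\mathrm{ReLU}(\pm(s_v-t))$ with $t\in\mathcal Q$. Thus $f$ is a combination of polynomially many features with coefficient norm at most $2K^4$. Least squares gives $\hat f$. ∎

## 5 Regular Networks of Every Depth

We verify Definition 4 for networks that receive new inputs at each layer, as unrolled recurrent networks do. The weights between hidden layers need not be random.

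Let $x$ be standard Gaussian and $|I_\ell|=m$ for all $\ell$, where $m$ is a perfect square. Let $1\le|V_\ell|\le\sqrt m/2$ for $\ell<L$. The last layer may have any positive width. Put $K=\sqrt m\,N^5$ and $a_v=m^{-1/2}$. Choose the other parameters on the grid $K^{-1}\mathbb Z$ as follows.

- Weights on inputs are independent and uniform in $[-1,1]$.
- Weights on hidden sources are arbitrary in $(0,1]$, and distinct for each source.
- Biases are arbitrary subject to $|\mathbb E_xF_v|\le1$, where $F_v=m^{-1/2}\sum_{j\in I_\ell}|x_j-W_{vj}|+b_v$.

**Theorem 9.** *There is an absolute $C$ such that, if $m\ge C\log N$, this network is $K$-regular with probability at least $1-1/N$. With the readout and noise of Theorem 6, it is then learnable in time $\mathrm{poly}(N,1/\varepsilon)$ at every depth.*

*Proof.* Condition (R2) is immediate. Two weights on the same input coincide with probability at most $N^3/K$. Each map between hidden layers contracts the maximum norm by a factor of two. This gives stability and $|z_v(0)|=O(\sqrt m)$, proving (R1).

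For (R3), take $p\le3$ neurons $v_i$ of one layer. Say that an input $j$ has *type* $\chi\in\{\pm1\}^p$ if $\chi_iW_{v_ij}\le-1/2$ for all $i$. By a Chernoff bound, every type occurs at least $m/100$ times for every such choice, except with probability $N^{-2}$.

Condition on all earlier inputs and on at most two inputs of this layer. Except with probability $e^{-\Omega(m)}$, each type has a remaining coordinate with $|x_j|<1/2$. Condition on which coordinates lie in this interval. Choose $p$ of them with linearly independent types, and condition on all the others.

The vector $(z_{v_i})$ is now an affine image of $p$ independent variables with bounded densities. Its matrix is $m^{-1/2}$ times a nonsingular sign matrix, so its density is $O(m^{p/2})$. Each input node among the chosen nodes contributes a further factor $O(r)$. Multiplying these conditional bounds over at most three layers bounds the probability in (R3), for $p$ nodes in total, by $O(m^{3/2}r^p)$. The exceptional terms are absorbed because $e^{-\Omega(m)}\le K^{-3C_0}$ for large $C$. This proves (R3).

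For (R4), write $z_v=F_v+H_v$, where $H_v\ge0$ is independent of $F_v$. We have $\mathbb E|F_v|\le2$ and $\mathbb EH_v\le\frac12(1+\max_u\mathbb Eh_u)$, with $u$ ranging over the previous layer. Induction gives $\mathbb Eh_v\le5$ and $\mathbb EH_v\le3$.

The variances of the summands $|x_j-W_{vj}|$ are bounded below, and their third moments are bounded above. By the Berry–Esseen theorem, $\Pr(F_v\ge8)$ and $\Pr(F_v\le-8)$ exceed an absolute $c>0$, even after two summands are deleted. Since $F_v$ is $1$-Lipschitz, Theorem 3 shows that its density is at least $c/2$ on $[-8,8]$. As $\Pr(H_v\le6)\ge1/2$, the density of $z_v$ is at least $c/4$ on $[-2,2]$.

The derivative condition in $E_e(r)$ always holds, because a neuron has slope $\pm m^{-1/2}$ in each input of its own layer. So every ReLU kink is visited as required.

Now take an edge kink of $v$ at an input, and any other edge kink of $v$. Their sources are independent, with densities bounded below near the two levels. The remaining summands of $F_v$ are independent of both sources and force $z_v>0$ with probability at least $c$. Hence the two kinks meet, and the meeting graph is connected. Every edge carries a kink, so each layer is connected as well. ∎

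## 6 Conclusion

Each weight of an adder neuron that lies within the range of its input leaves its own kink in the output, and these kinks can be measured from random examples. This makes separated two-layer AdderNets learnable on Gaussian inputs by correlational algorithms, which fail for ordinary two-layer networks. It also gives exact recovery of regular deep AdderNets with a perturbed readout of all hidden neurons.

Two limits of the deep result remain. We have not verified regularity for networks with several hidden layers whose inputs all enter the first layer. We also use the readout to prevent cancellation in the mean backpropagated derivative. Removing that assumption, and obtaining comparable guarantees for gradient-based training, are open problems.

## References

[1] H. Chen et al., "AdderNet: Do we really need multiplications in deep learning?" CVPR, 2020.

[2] H. Chen, Y. Wang, C. Xu, C. Xu, C. Xu, and T. Zhang, "Universal adder neural networks," arXiv:2105.14202, 2021.

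[3] Y. Xu et al., "Kernel based progressive distillation for adder neural networks," NeurIPS, 2020.

[4] L. Eilers, R.-M. Memmesheimer, and S. Goedeke, "A generalized neural tangent kernel for surrogate gradient learning," arXiv:2405.15539, 2024.

[5] "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[6] I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," COLT, 2020.

[7] I. Diakonikolas and D. M. Kane, "Efficiently learning one-hidden-layer ReLU networks via Schur polynomials," COLT, 2024.

[8] P. Awasthi, A. Tang, and A. Vijayaraghavan, "Efficient algorithms for learning depth-2 neural networks with general ReLU activations," NeurIPS, 2021.

[9] A. Daniely, N. Srebro, and G. Vardi, "Computational complexity of learning neural networks: Smoothness and degeneracy," NeurIPS, 2023.

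[10] S. Chen, A. R. Klivans, and R. Meka, "Learning deep ReLU networks is fixed-parameter tractable," FOCS, 2021.

[11] S. Arora, A. Bhaskara, R. Ge, and T. Ma, "Provable bounds for learning some deep representations," ICML, 2014.

[12] Z. Allen-Zhu and Y. Li, "Backward feature correction: How deep learning performs deep (hierarchical) learning," COLT, 2023.

[13] D. Rolnick and K. Kording, "Reverse-engineering deep ReLU networks," ICML, 2020.

[14] N. Carlini, M. Jagielski, and I. Mironov, "Cryptanalytic extraction of neural network models," CRYPTO, 2020.

[15] M. Janzamin, H. Sedghi, and A. Anandkumar, "Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods," arXiv:1506.08473, 2015.

[16] D. Card, D. S. Lee, Z. Pei, and A. Weber, "Inference on causal effects in a generalized regression kink design," *Econometrica*, vol. 83, 2015.

[17] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, vol. 30, 1975.

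[18] L. Song, S. Vempala, J. Wilmes, and B. Xie, "On the complexity of learning neural networks," NeurIPS, 2017.

[19] B. Szörényi, "Characterizing statistical query learning: Simplified notions and proofs," ALT, 2009.
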